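# ASYMPTOTICALLY SHARP RATES OF THE INCREMENTAL GRADIENT PROJECTION ALGORITHM FOR CONSISTENT LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the parameter $\mu\ge0$ affects the worst-case speed of the incremental gradient projection algorithm on consistent constrained least squares problems with $M$ components, smoothness constant $L$ and error bound condition number $\kappa\ge2$. The answer depends asymptotically on $M$ and $\mu$ only through the trace $B$ of the weight matrix of the algorithm. As $B\to\infty$, we find the worst-case error exponent, with its leading constant, for every sequence of steps in $(0,(2-\delta)/L]$, where $\delta>0$ is fixed. Among all steps bounded by any fixed multiple of $1/L$, the best exponent per cycle is $(\pi+o(1))/(\kappa\log B)$. Thus the cost of incremental processing is a factor of order $\log M$ for fixed $\mu<1$, of order $\log\log M$ for $\mu=1$, and bounded for fixed $\mu>1$.

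**Keywords.** Incremental gradient method; Constrained least squares problem; Worst-case rate; Triangular truncation; Kaczmarz method.

**2020 Mathematics Subject Classification.** 90C25, 65K10, 65F10, 47A30.

## 1. INTRODUCTION

Let $H,Y_1,\dots,Y_M$ be real Hilbert spaces, let $A_j:H\to Y_j$ be bounded linear operators, and let $b_j\in Y_j$. Given closed convex sets $C_1,\dots,C_N\subset H$, consider the problem

$$\min\ \frac12\sum_{j=1}^M\|A_jx-b_j\|^2\quad\text{subject to}\quad x\in C:=\bigcap_{i=1}^NC_i. \tag{1.1}$$

Shi, Ansari, Wen and Yao [10] proposed to solve it by cycles, each consisting of one pass through the $M$ components and one averaged projection (see Algorithm 3.1). During the pass, the gradients already computed are combined with the weights

$$\omega_{k,j}=\frac{[j-k+1]}{[M-k+1]},\quad 1\le k\le j\le M,\qquad\text{where } [m]:=1+\mu+\dots+\mu^{m-1}. \tag{1.2}$$

These weights go back to Bertsekas [4]. They give the incremental gradient method when $\mu=0$, and steepest descent in the limit $\mu\to\infty$.

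The convergence statements of [10] are the same for every $\mu$ and contain no rate. The values $\mu=0,1,10,100$ are compared there only by experiment, on a problem with zero residual. It is natural to ask how the speed of the algorithm depends on $\mu$, and where between the two ends it stops behaving like an incremental method.

Much is known for $\mu=0$ without constraints, a case that includes the Kaczmarz method and is closely related to successive overrelaxation (SOR). For a positive definite system of order $M$ and condition number $\kappa$, Oswald [8] proved that optimally relaxed SOR contracts by a factor $1-c/(\kappa\log M)$. He showed by Toeplitz examples that the order of the logarithm cannot be improved. Oswald and Zhou [9] obtained corresponding upper estimates for Kaczmarz-type methods in Hilbert spaces. Recently, Yu and Diakonikolas [11] gave tight bounds for the classical Kaczmarz method in terms of the given matrix. The logarithm comes from the norm of triangular truncation [1, 7]. For $\mu>0$, Bertsekas [4] proved linear convergence on positive definite problems with a sufficiently small constant step, but we know of no matching upper and lower estimates.

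Our aim is to answer the question for consistent problems with an error bound, that is, for the class $\mathcal P(\lambda,L)$ defined in Section 2. Put

$$\kappa:=\frac L\lambda,\qquad B:=\sum_{j=1}^M\omega_{j,j}=\sum_{m=1}^M\frac1{[m]},\qquad \gamma:=\frac{\log B}{2\pi}. \tag{1.3}$$

We prove that, for $\kappa\ge2$ and steps $\alpha_k=a_k/L$ with $0<a_k\le2-\delta$, the worst-case reduction of the distance to the solution set in $n$ cycles is

$$\exp\left(-(1+o(1))\sum_{k<n}\frac{a_k(2-a_k)}{2\kappa(1+a_k^2\gamma^2)}\right)\quad\text{as }B\to\infty.$$

The constant step $2\pi/(L\log B)$ therefore gives the exponent $(\pi+o(1))/(\kappa\log B)$ per cycle. We also show that no steps bounded by a fixed multiple of $1/L$ do asymptotically better, even if they exceed $2/L$ or are chosen adaptively. Since $B$ is of order $M$ for fixed $\mu<1$, of order $\log M$ for $\mu=1$, and bounded for fixed $\mu>1$, the transition takes place at $\mu=1$.

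From Oswald's work we take the use of triangular truncation and the idea of a Toeplitz example. The new ingredients are a representation of the weights by random batches, which produces $B$, and an indefinite quadratic form, which gives a lower bound for all step sequences at once. To our knowledge, the constant $\pi$ and the lower bound for variable steps are new even for $\mu=0$.

## 2. PRELIMINARIES

Fix $\beta_1,\dots,\beta_N>0$ with sum $1$, and let $P_{C_i}$ be the metric projection onto $C_i$. The function

$$v(x):=\Big(\sum_{i=1}^N\beta_i\operatorname{dist}(x,C_i)^2\Big)^{1/2}$$

is $1$-Lipschitz. The projection inequality and the convexity of $\|\cdot\|^2$ give

$$\Big\|\sum_{i=1}^N\beta_iP_{C_i}(y)-x\Big\|^2\le\|y-x\|^2-v(y)^2,\quad\forall x\in C,\ y\in H. \tag{2.1}$$

Write $Y=Y_1\oplus\dots\oplus Y_M$, $Ax=(A_jx)_j$ and $b=(b_j)_j$. For $0<\lambda\le L$, we say that problem (1.1) belongs to $\mathcal P(\lambda,L)$ if $\|A\|^2\le L$, the set $S:=\{x\in C:Ax=b\}$ is nonempty, and

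$$\lambda\operatorname{dist}(x,S)^2\le\|Ax-b\|^2+L\,v(x)^2,\quad\forall x\in H. \tag{2.2}$$

Then $S$ is the solution set of (1.1). If $S\ne\emptyset$, condition (2.2) holds for arbitrary $C_i$ whenever $A^*A\ge\lambda I$. It also holds for some $\lambda>0$ whenever $H$ is finite dimensional and the $C_i$ are polyhedral [6].

We need three lemmas. The first is a block form of a known estimate [1, 7]. We prove it because the leading constant matters.

**Lemma 2.1.** *Let $X=(X_{jk})$ be a bounded operator on $Y$, and let $\sigma:\{1,\dots,M\}\to\{1,\dots,\nu\}$. Then the operator with blocks $\operatorname{sgn}(\sigma(j)-\sigma(k))X_{jk}$ has norm at most $\frac2\pi(2+\log\nu)\|X\|$.*

*Proof.* We may complexify $Y$ and assume $\nu\ge2$. Put $s_l=(2l-1)\pi/\nu$ and $c_l=\nu^{-1}\cot(s_l/2)$ for $1\le l\le\nu$. We have

$$\cot(s/2)\big(\sin((m+1)s)-\sin(ms)\big)=\cos(ms)+\cos((m+1)s),$$

and $\sum_l\cos(ms_l)=0$ for $0<m<\nu$. By induction, $\sum_lc_l\sin(ms_l)=1$ for $0<m<\nu$. The symmetry $s\mapsto2\pi-s$ gives $\sum_lc_l\cos(ms_l)=0$. Hence

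$$\sum_lc_le^{\mathrm ims_l}=\mathrm i\operatorname{sgn}m,\quad|m|<\nu.$$

The operator in question is therefore $-\mathrm i\sum_lc_lU_lXU_l^*$, where $U_l=\operatorname{diag}(e^{\mathrm i\sigma(j)s_l})$ is unitary. Finally,

$$\sum_l|c_l|\le\frac4\pi\sum_{l\le\nu/2}\frac1{2l-1}\le\frac2\pi(2+\log\nu).\qquad\square$$

For an integer $d\ge2$, let $\zeta=e^{2\pi\mathrm i/d}$. The vectors $\varphi_m=d^{-1/2}(\zeta^{ms})_{s=1}^d$, $m\in\mathbb Z/d\mathbb Z$, form an orthonormal basis of $\mathbb C^d$. Let $|m|_d$ denote the distance from $m$ to $d\mathbb Z$.

**Lemma 2.2.** *Let $G\varphi_m=g_m\varphi_m$ with $0\le g_m\le1$, and put $\bar g=d^{-1}\sum_mg_m$. Let $T$ be the strictly lower triangular part of $G$ in the standard basis, and let $t_{ml}=\langle T\varphi_l,\varphi_m\rangle$. Then*

$$|t_{ml}|\le\frac1{4|m-l|_d}\quad(m\ne l),\qquad t_{ll}=\frac{g_l-\bar g}2+\frac{\mathrm i}{2d}\sum_{m\ne l}g_m\cot\frac{\pi(m-l)}d.$$

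*Proof.* The entries of $G$ are $G_{st}=d^{-1}\sum_mg_m\zeta^{m(s-t)}$, and $T$ does not change if $G$ is replaced by $G-g_lI$. Summing geometric series, we get

$$T\varphi_l=\frac1d\sum_{m\ne l}(g_m-g_l)\frac{\zeta^{m-l}\varphi_l-\varphi_m}{1-\zeta^{m-l}}.$$

The first assertion follows from $|1-\zeta^k|\ge4|k|_d/d$. The second follows from $\zeta^k/(1-\zeta^k)=-\frac12+\frac{\mathrm i}2\cot(\pi k/d)$ and $\sum_{k=1}^{d-1}\cot(\pi k/d)=0$. $\square$

**Lemma 2.3.** *Let $H_M=\sum_{m=1}^M1/m$. If $0\le\mu\le1$, then*

$$\max\{(1-\mu)M,\,H_M\}\le B\le(1-\mu)M+H_M.$$

*If $\mu>1$, then $B\le\min\{H_M,\ \mu/(\mu-1)\}$.*

*Proof.* For $\mu\le1$, use $1/[m]=1-\mu+\mu^m/[m]$ and $m\mu^m\le[m]\le m$. For $\mu>1$, use $[m]\ge\max\{m,\mu^{m-1}\}$. $\square$

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

For problem (1.1), the method of [10] reads as follows.

**Algorithm 3.1.** Given $\mu\ge0$, $x_0\in H$ and steps $\alpha_n>0$, compute

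$$\begin{cases}x_{n,0}=x_n,\\[2pt] x_{n,j}=x_n-\alpha_n\sum_{k=1}^j\omega_{k,j}A_k^*(A_kx_{n,k-1}-b_k),\quad j=1,\dots,M,\\[2pt] x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}(x_{n,M}).\end{cases}$$

**Remark 3.1.** Put $p_i=\omega_{i,i}=1/[M-i+1]$ and $[0]=0$. Since $1-p_i=\mu[M-i]/[M-i+1]$, a telescoping product gives

$$1-\omega_{k,j}=\frac{\mu^{j-k+1}[M-j]}{[M-k+1]}=\prod_{i=k}^j(1-p_i). \tag{3.1}$$

Cut the list $1,\dots,M$ after the index $i$ with probability $p_i$, independently for $1\le i<M$. This divides it into a random number $\nu$ of consecutive batches. Let $\sigma(j)$ be the number of the batch containing $j$. By (3.1), and because $p_M=1$,

$$\omega_{k,j-1}=\mathbb P\big(\sigma(k)<\sigma(j)\big)\quad(k<j),\qquad\mathbb E\nu=B. \tag{3.2}$$

For $\mu=1$, these are the Bernoulli variables of the Feller coupling [2], and $\nu$ is distributed as the number of cycles of a uniform random permutation.

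Let $G=AA^*$, with blocks $G_{jk}=A_jA_k^*$. Define operators $W$ and $K$ on $Y$ by

$$W_{jk}=\begin{cases}\omega_{k,j-1}G_{jk},&k<j,\\0,&k\ge j,\end{cases}\qquad K=G-W-W^*.$$

From now on, $a_n:=\alpha_nL$ and $h(a):=\sqrt{1+a^2\gamma^2}$. We begin with a description of one pass.

**Proposition 3.1.** *Assume that $\|A\|^2\le L$ and $Ax^*=b$. Let $r=(A_jx_{n,j-1}-b_j)_j\in Y$. Then*

$$(I+\alpha_nW)r=A(x_n-x^*),\qquad x_{n,M}=x_n-\alpha_nA^*r, \tag{3.3}$$

$$\|x_n-x^*\|^2-\|x_{n,M}-x^*\|^2=2\alpha_n\|r\|^2-\alpha_n^2\langle Kr,r\rangle. \tag{3.4}$$

*Moreover, for every $\alpha_n>0$,*

$$0\le K\le LI,\qquad\|I+\alpha_nW\|\le h(a_n)+a_n. \tag{3.5}$$

*Proof.* Applying $A_j$ to the formula for $x_{n,j-1}$ gives the first identity in (3.3). The second holds because $\omega_{k,M}=1$. The left side of (3.4) therefore equals

$$2\alpha_n\langle(I+\alpha_nW)r,r\rangle-\alpha_n^2\langle Gr,r\rangle,$$

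which is the right side.

By (3.2), $K$ is the expectation of the block diagonal part of $G$ with respect to the random batches. Since $0\le G\le LI$, we obtain $0\le K\le LI$. Hence the symmetric part $(G-K)/2$ of $W$ has norm at most $L/2$.

Again by (3.2), the skew part $Z=(W-W^*)/2$ has blocks

$$Z_{jk}=\tfrac12\,\mathbb E\big[\operatorname{sgn}(\sigma(j)-\sigma(k))\big]\,\big(G-\tfrac L2I\big)_{jk}.$$

Since $\|G-\frac L2I\|\le L/2$, Lemma 2.1 and Jensen's inequality yield

$$\|Z\|\le\frac L{2\pi}(2+\mathbb E\log\nu)\le L\Big(\gamma+\frac1\pi\Big).$$

As $Z^*=-Z$, we have $\|I+\alpha_nZ\|^2=1+\alpha_n^2\|Z\|^2$. Therefore

$$\|I+\alpha_nW\|\le h(a_n)+\frac{a_n}\pi+\frac{a_n}2\le h(a_n)+a_n.\qquad\square$$

Our first theorem is an upper estimate that holds for all $M$ and $\mu$.

**Theorem 3.1.** *Let problem (1.1) belong to $\mathcal P(\lambda,L)$, and let $0<a_n<2$ for all $n$. Then*

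$$\operatorname{dist}(x_{n+1},S)^2\le\left(1-\frac{a_n(2-a_n)}{\kappa\,(h(a_n)+3a_n)^2}\right)\operatorname{dist}(x_n,S)^2. \tag{3.6}$$

*If $\sum_na_n(2-a_n)=\infty$, then $\{x_n\}$ converges strongly to some $\bar x\in S$, and $\|x_n-\bar x\|\le2\operatorname{dist}(x_n,S)$.*

*Proof.* Write $\alpha=\alpha_n$, $a=a_n$, $h=h(a)$ and $y=x_{n,M}$. For every $x^*\in S$, (2.1), (3.4) and (3.5) give

$$D:=\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2\ge\alpha(2-a)\|r\|^2+v(y)^2. \tag{3.7}$$

By (3.3) and (3.5),

$$\|Ax_n-b\|\le(h+a)\|r\|,\qquad v(x_n)\le v(y)+\alpha\sqrt L\,\|r\|.$$

Hence (2.2) implies

$$\sqrt\lambda\operatorname{dist}(x_n,S)\le(h+2a)\|r\|+\sqrt L\,v(y).$$

By the Cauchy–Schwarz inequality, (3.7) and $h\ge1$,

$$\lambda\operatorname{dist}(x_n,S)^2\le\left(\frac{(h+2a)^2}{\alpha(2-a)}+L\right)D\le\frac{(h+3a)^2}{\alpha(2-a)}\,D.$$

Taking $x^*=P_S(x_n)$ and using $\alpha\lambda=a/\kappa$, we obtain (3.6).

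If $\sum_na_n(2-a_n)=\infty$, then $\operatorname{dist}(x_n,S)\to0$, because $h(a_n)+3a_n$ is bounded. By (3.7), the sequence is Fejér monotone with respect to $S$. Thus $\|x_m-x_n\|\le2\operatorname{dist}(x_n,S)$ for $m\ge n$, and the remaining assertions follow as in [3]. $\square$

**Remark 3.2.** Suppose that $\lambda I\le A^*A\le LI$, but drop the consistency assumption. The map $x_n\mapsto x_{n,M}$ is affine, its linear part does not depend on $b$, and the averaged projection is nonexpansive. Applying Theorem 3.1 with $b=0$ and $C_i=H$ shows that the squared distance between any two runs with the same steps in $(0,2/L)$ decreases by the factor in (3.6). For a constant step, the iterates converge at this rate to a fixed point, which in general does not solve (1.1).

We now turn to the lower estimate. The problem constructed below does not depend on the steps.

**Theorem 3.2.** *Let $\theta,\varepsilon\in(0,1)$. There is a constant $B_0=B_0(\theta,\varepsilon)$ with the following property. If $B\ge B_0$ and $\kappa\ge2$, then there exist a finite dimensional space $H$, operators $A_j$ with $\lambda I\le A^*A\le LI$, and a unit vector $x_0$ such that, for $b=0$ and any closed convex sets $C_i$ containing the closed unit ball,*

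$$\|x_n\|^2\ge\prod_{k<n}\left(1-(1+\varepsilon)\frac{a_k(2-\theta a_k)}{\kappa\,h(a_k)^2}\right) \tag{3.8}$$

*for every $n$ and every sequence of steps with $0<a_k\le(2-\varepsilon)/\theta$. This problem belongs to $\mathcal P(\lambda,L)$, with $S=\{0\}$.*

*Proof.* By scaling, we may take $L=1$, so that $\alpha_k=a_k$ and $\lambda\le1/2$. Below, $o(1)$ denotes a quantity whose modulus is bounded by a function of $B,\theta,\varepsilon$ that tends to $0$ as $B\to\infty$. We assume throughout that $B$ is large.

*Step 1. Selection of components.* Let $j_1=1$. Given $j_s$, let $j_{s+1}$ be the least $j\le M$ with $\sum_{i=j_s}^{j-1}p_i\ge\log B$, if there is one. Let $j_d$ be the last index obtained.

These indices split $1,\dots,M$ into $d$ intervals. The sum of the $p_i$ over each interval is at most $1+\log B$, and it is at least $\log B$ except possibly for the last interval. Hence

$$\frac B{1+\log B}\le d\le1+B,\qquad\log d=(1+o(1))\log B. \tag{3.9}$$

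By (3.1) and $1-p\le e^{-p}$,

$$0\le1-\omega_{j_t,\,j_s-1}\le B^{-(s-t)},\quad1\le t<s\le d. \tag{3.10}$$

*Step 2. Construction of the problem.* Put $m_0=\lceil\log d\rceil$ and $\Theta=\{m_0+1,\dots,\lfloor\theta d\rfloor\}$. Define

$$g_0=\lambda,\qquad g_m=1\quad(m\in\Theta),\qquad g_m=0\quad\text{otherwise}.$$

In particular, $g_m=0$ for $0<|m|_d\le m_0$, and $\bar g=\theta+o(1)$.

Let $H$ be the complex span of the $\varphi_m$ with $m\in\Theta\cup\{0\}$. Define $A:H\to\mathbb C^d$ by $A\varphi_m=\sqrt{g_m}\,\varphi_m$. Let $A_{j_s}x$ be the $s$-th coordinate of $Ax$, and let all other $A_j$ vanish. Take $x_0=\varphi_0$. We regard these spaces as real Hilbert spaces, which changes neither norms nor adjoints, and we compute with the complex inner product. The eigenvalues of $A^*A$ are $\lambda$ and $1$.

Discarding the zero components, we have $Y=\mathbb C^d$, and $G$ is the matrix of Lemma 2.2. Its entries have modulus at most $1$, and its diagonal entries equal $\bar g$. By (3.10),

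$$W=T+E,\qquad\|E\|\le\sum_{k\ge1}B^{-k}=o(1).$$

Since $K=\bar gI-E-E^*$, it follows that

$$\|K-\theta I\|=o(1). \tag{3.11}$$

Next let $l$ be an integer with $|l|\le m_0$. As $m$ runs through $\Theta$, the difference $k=m-l$ runs through consecutive integers, starting in $[1,2m_0+1]$ and ending at $(\theta+o(1))d$. In this range,

$$\frac1{2d}\cot\frac{\pi k}d=\frac1{2\pi k}+O(1/d),$$

with a constant depending only on $\theta$. If $l\ne0$, the term $m=0$ contributes at most $1/(2\pi)$ in modulus to $\operatorname{Im}t_{ll}$. Lemma 2.2 and (3.9) therefore give

$$\operatorname{Im}t_{ll}=\frac{\log d}{2\pi}+O(\log\log d)=(1+o(1))\gamma,\qquad\operatorname{Re}t_{00}=\frac{\lambda-\theta}2+o(1). \tag{3.12}$$

*Step 3. One pass.* Fix $e\in H$ and $0<a\le(2-\varepsilon)/\theta$. Let $e^+$ be the result of one pass with step $a$ starting from $e$, and let $r$ be its residual vector. Write

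$$e=\xi\varphi_0+z,\qquad e^+=\xi^+\varphi_0+z^+,\qquad z,z^+\perp\varphi_0.$$

Put $\hat r_m=\langle r,\varphi_m\rangle$, $h=h(a)$ and $u=a(2-\theta a)$. Note that

$$a/h\le1/\gamma,\qquad a^2\le\frac{2u}{\theta\varepsilon}. \tag{3.13}$$

By (3.3), $\xi^+=\xi-a\sqrt\lambda\,\hat r_0$, and for every $m$,

$$(1+at_{mm})\hat r_m+a\sum_{l\ne m}t_{ml}\hat r_l+a\langle Er,\varphi_m\rangle=\langle Ae,\varphi_m\rangle. \tag{3.14}$$

Suppose first that $0<|m|_d\le m_0$. The right side of (3.14) is then zero. Moreover, $|1+at_{mm}|\ge a\gamma/2$ by (3.12), and $\sum_{l\ne m}|t_{ml}|^2\le\pi^2/48<1/4$ by Lemma 2.2. Hence $|\hat r_m|\le2\|r\|/\gamma$.

Using this for the small frequencies and the Cauchy–Schwarz inequality for the others, we get

$$\Big|\sum_{l\ne0}t_{0l}\hat r_l\Big|\le\left(\frac{1+\log m_0}\gamma+\frac1{\sqrt{8m_0}}\right)\|r\|=o(1)\|r\|.$$

Thus (3.14) with $m=0$ becomes

$$\sqrt\lambda\,\xi=(1+aw)\hat r_0+a\,o(1)\|r\|,\qquad w:=\frac{\lambda-\theta}2+\mathrm i\operatorname{Im}t_{00}. \tag{3.15}$$

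It follows from (3.15) and (3.13) that

$$\begin{aligned}|\xi|^2-|\xi^+|^2&=2a\operatorname{Re}\big(\sqrt\lambda\,\xi\,\overline{\hat r_0}\big)-a^2\lambda|\hat r_0|^2\\&=u\big(|\hat r_0|^2+o(1)\|r\|^2\big).\end{aligned} \tag{3.16}$$

Similarly, (3.4), (3.11) and (3.13) give

$$\|e\|^2-\|e^+\|^2=u(1+o(1))\|r\|^2\ge0. \tag{3.17}$$

By (3.12) and (3.13), $|1+aw|=(1+o(1))h$. So (3.15) also yields

$$|\hat r_0|^2\le(1+o(1))\frac{\lambda|\xi|^2}{h^2}+o(1)\|r\|^2. \tag{3.18}$$

On the other hand, (3.3), (3.5), (3.13) and $2\lambda\le1$ give

$$\|r\|^2\ge\frac{\lambda|\xi|^2+\|z\|^2}{(h+a)^2}\ge(1-o(1))\frac\lambda{h^2}\big(|\xi|^2+2\|z\|^2\big). \tag{3.19}$$

*Step 4. An indefinite quadratic form.* Define

$$\Lambda(e)=|\xi|^2-\|z\|^2=2|\xi|^2-\|e\|^2.$$

Combining (3.16)–(3.19), we obtain

$$\begin{aligned}\Lambda(e)-\Lambda(e^+)&=u\big(2|\hat r_0|^2-(1+o(1))\|r\|^2\big)\\&\le\frac{u\lambda}{h^2}\big((1+o(1))|\xi|^2-(2-o(1))\|z\|^2\big)\\&\le(1+\varepsilon)\frac{u\lambda}{h^2}\,\Lambda(e).\end{aligned}$$

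The last inequality holds for $B\ge B_0(\theta,\varepsilon)$, because $1<1+\varepsilon<2$. It is valid for every $e\in H$ and every admissible $a$.

By (3.17) and induction, $x_{k,M}$ lies in the unit ball for all $k$. The projections therefore leave it unchanged, and $x_{k+1}=x_{k,M}$. Since $u/h^2\le1/\gamma$, all factors in (3.8) are positive for large $B$. Finally, $\Lambda(x_0)=1$ and $\|x_n\|^2\ge\Lambda(x_n)$, so iterating the last inequality proves (3.8). $\square$

To combine the two estimates, define the worst-case exponent of the normalized steps $a_0,\dots,a_{n-1}$ by

$$\mathcal E(a_0,\dots,a_{n-1}):=-\log\ \sup\frac{\operatorname{dist}(x_n,S)}{\operatorname{dist}(x_0,S)}.$$

The supremum is taken over all problems in $\mathcal P(\lambda,L)$ with $M$ components and all $x_0\notin S$. For $\bar a>0$, the best exponent per cycle is

$$\mathcal E_n^*(\bar a):=\frac1n\sup\big\{\mathcal E(a_0,\dots,a_{n-1}):0<a_k\le\bar a\big\}.$$

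**Theorem 3.3.** *Fix $\delta\in(0,1)$ and $\bar a>0$. The following hold as $B\to\infty$, uniformly in $M$, $\mu$, $\kappa\ge2$ and $n\ge1$.*

(a) *Uniformly for $a_0,\dots,a_{n-1}\in(0,2-\delta]$,*

$$\mathcal E(a_0,\dots,a_{n-1})=(1+o(1))\sum_{k<n}\frac{a_k(2-a_k)}{2\kappa(1+a_k^2\gamma^2)}.$$

(b) *We have*

$$\mathcal E_n^*(\bar a)=\frac{\pi+o(1)}{\kappa\log B},$$

*and this value is attained asymptotically by the constant step $\alpha_k=2\pi/(L\log B)$.*

*Proof.* (a) Since $h(a)+3a\le(1+3/\gamma)h(a)$ and $-\log(1-t)\ge t$, Theorem 3.1 gives the required lower bound for $\mathcal E$.

For the upper bound, apply Theorem 3.2 with $\theta=1-\varepsilon$. All the steps are admissible, and

$$2-\theta a_k\le(1+2\varepsilon/\delta)(2-a_k).$$

Each term $t$ subtracted from $1$ in (3.8) is at most $1/\gamma$, so $-\log(1-t)=(1+o(1))t$. Since $\varepsilon$ is arbitrary, (a) follows.

(b) Apply Theorem 3.2 with $\theta=\min\{1/2,1/\bar a\}$. Then all $a_k\le\bar a$ are admissible. Since $a(2-\theta a)/h(a)^2\le1/\gamma$, we get

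$$\mathcal E_n^*(\bar a)\le\frac{1+\varepsilon+o(1)}{2\kappa\gamma}$$

for every $\varepsilon\in(0,1)$. By (a), the choice $a_k=1/\gamma$ gives the exponent $(1+o(1))/(2\kappa\gamma)$ per cycle. As $2\gamma=(\log B)/\pi$, this proves (b). $\square$

We can now read off the role of $\mu$.

**Corollary 3.1.** *Let $\kappa\ge2$, and fix $\bar a\ge1$.*

(a) *If $\mu\in[0,1)$ is fixed, then $\kappa\,\mathcal E_n^*(\bar a)\sim\pi/\log M$ as $M\to\infty$.*

(b) *If $\mu=1-M^{-s}$ with $s\in(0,1)$ fixed, then $\kappa\,\mathcal E_n^*(\bar a)\sim\pi/((1-s)\log M)$ as $M\to\infty$.*

(c) *If $\mu=1$, then $\kappa\,\mathcal E_n^*(\bar a)\sim\pi/\log\log M$ as $M\to\infty$.*

(d) *If $\mu>1$, then for every $M$,*

$$\kappa\,\mathcal E_n^*(\bar a)\ge\frac12\Big(4+\frac1{2\pi}\log\frac\mu{\mu-1}\Big)^{-2}.$$

*Proof.* Parts (a)–(c) follow from Theorem 3.3(b) and Lemma 2.3. For (d), take $a_n=1$ in (3.6), and use $h(1)\le1+\gamma$ and Lemma 2.3. $\square$

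**Remark 3.3.** Theorem 3.2 uses one problem for all admissible step sequences. It therefore also applies to line searches and other adaptive rules whose steps stay in the admissible range.

For $\mu=0$, one may take $d=M$ and $E=0$ in its proof. The iteration is then the relaxed Kaczmarz method for a complex linear system whose rows have equal norm.

## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (1.3) for the four values of $\mu$ tested in [10]. Its entries are values of the formulas, not results of experiments.

**TABLE 1.** The expected number of batches $B$ and the constant $\gamma$

| | $B$, $M=30$ | $\gamma$, $M=30$ | $B$, $M=10^6$ | $\gamma$, $M=10^6$ |
|---|---|---|---|---|
| $\mu=0$ | 30 | 0.541 | $10^6$ | 2.199 |
| $\mu=1$ | 3.995 | 0.220 | 14.393 | 0.424 |
| $\mu=10$ | 1.101 | 0.015 | 1.101 | 0.015 |
| $\mu=100$ | 1.010 | 0.002 | 1.010 | 0.002 |

The table shows that $\mu=1$ already removes most of the dependence on $M$. For $\mu\ge1$ and $M\le10^6$, Theorem 3.1 guarantees that the step $1/L$ reduces $\operatorname{dist}(x_n,S)^2$ by a factor of at most $1-1/(17\kappa)$ in every cycle, on every problem in $\mathcal P(\lambda,L)$. For problems of practical size, this explicit estimate is the relevant one, since Theorem 3.3 describes the regime of large $\gamma$. In that regime, the step $1/L$ has the exponent $(2\pi^2+o(1))/(\kappa\log^2B)$ per cycle, and so loses a second logarithm against the best step.

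These are worst-case statements, and a small $\mu$ may well be faster on a particular problem. We have not determined whether steps that are unbounded multiples of $1/L$ can improve the exponent in Theorem 3.3(b).
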